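# Generalized Assignment Problem: Truthfulness without Money when the Ownership of Bins Is Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized assignment problem (GAP) without payments or priors, in the model where strategic bins may hide their compatibility with items. We ask what happens if an agent holds up to $k$ bins and the mechanism does not know which ones. We give a polynomial-time $7k$-approximation that is truthful in expectation for every such ownership. Polynomial growth in $k$ is unavoidable: with at least $k$ bins and $k$ items, every such mechanism has ratio $\Omega(k^c)$ for a small absolute constant $c>0$, even for unweighted matching. If truthfulness must hold for every outcome of the coin flips, then for every $k\ge3$ the optimal ratio with $m$ items and at least $m$ bins is $\Theta(\sqrt m)$.

## 1. Introduction

Truthfulness protects a mechanism against manipulation by one participant. It presumes that the designer knows who the participants are. If several of them act for one owner, the owner will gladly accept a loss at one for a larger gain at another.

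In settings with money, this problem is known as collusion with side payments, and it is very restrictive. Schummer [15] showed that on rich domains, immunity to bribes between two agents leaves essentially only constant mechanisms. Goldberg and Hartline [10] showed that for single-parameter agents, immunity to coalitions essentially forces posted prices. Positive results exist on narrow domains [13].

Without money, a standard route to positive results is to restrict the domain and approximate the welfare [14]. Dughmi and Ghosh [8] took this route for assignment problems with public values and private compatibilities. Fadaei and Bichler [9] introduced the variant in which the bins are strategic and each agent holds one bin. We study their model when the ownership of the bins is unknown.

### 1.1. Model

In the problem GAP-BS of [9], there is a set $I$ of $n$ bins and a set $J$ of $m$ items. Bin $i$ has capacity $C_i$, and item $j$ has value $v_{ij}\ge0$ and size $w_{ij}>0$ in bin $i$. These data are public. An assignment is feasible if it uses each item at most once and exceeds no capacity. We discard all pairs with $w_{ij}>C_i$.

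The compatible pairs form a bipartite graph $E\subseteq I\times J$. The edges at a bin are private, and the bin may report any subset of them. As in the truthfulness condition of [9], hiding edges is the only manipulation we consider. A mechanism maps the reported graph to a random feasible assignment that uses only reported edges. It is an $\alpha$-approximation if its expected total value is always at least $1/\alpha$ times the optimum.

Let $u_i(E)$ be the expected value of bin $i$ under the report $E$. We call a mechanism **$k$-truthful** if, for every set $K$ of at most $k$ bins,
$$
\sum_{i\in K}u_i(E)\ \ge\ \sum_{i\in K}u_i(E')
\tag{1}
$$
whenever $E'\subseteq E$ and every edge of $E\setminus E'$ is incident to $K$. A mechanism is **universally $k$-truthful** if it is a lottery, independent of the reports, over deterministic $k$-truthful mechanisms.

For $k=1$, condition (1) is the truthfulness of [9]. In general, it makes full disclosure a dominant strategy under every ownership in which no agent holds more than $k$ bins.

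The application in [9] is an auction with budgeted bidders who can decline to bid on items. In such an auction, an advertiser may run several accounts with separate budgets, and the auctioneer may be unable to link them. Condition (1) says that the advertiser gains nothing by withholding bids. It also rules out profitable bid suppression by a ring of $k$ independent bidders who compensate each other privately.

### 1.2. Discussion About the Assumptions

A *unit market* is an instance in which all values, sizes and capacities equal $1$. Our lower bounds use only unit markets. They therefore apply to all the special cases in [9]: multiple knapsack, density-invariant GAP and budgeted allocation.

In unit markets, *known* ownership costs nothing, however many bins an agent holds. To see this, order the agents, and let $\nu_t$ be the size of a maximum matching of the bins of the first $t$ agents. The matchable sets of bins form a matroid, so the greedy algorithm finds a maximum matching that gives agent $t$ the value $\nu_t-\nu_{t-1}$. By hiding edges she cannot change $\nu_{t-1}$ or increase $\nu_t$. The losses proved below are thus due to the ownership being hidden.

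For $k=1$, Fadaei and Bichler [9] obtain $4$-approximations for multiple knapsack and density-invariant GAP. For general GAP-BS their ratio is logarithmic in the spread of the value densities. Their two $4$-approximations are not $2$-truthful; see Example 1 in the Appendix.

Dughmi and Ghosh [8] and Chen et al. [5] study GAP when each agent holds one *item*. The closest work on agents with several holdings is by Cembrano et al. [4]. They obtain a constant ratio for $b$-matching and a logarithmic ratio for GAP with agents who hold several items, but their mechanisms receive the ownership as input. Auricchio et al. [1] study group strategyproofness under edge hiding. That notion excludes only deviations in which no member loses, whereas (1) also covers deviations that sacrifice a bin.

### 1.3. Results and Technique

We prove three results.

1. For every $k$, GAP-BS has a polynomial-time $k$-truthful $7k$-approximation (Theorem 2).
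2. Every $k$-truthful mechanism for a unit market has ratio $\Omega(\min\{k,n,m\}^{c})$, where $c=1/5000$ (Theorem 3).
3. There is an $O(\sqrt m)$-approximation that is universally $k$-truthful for all $k$ at once. For $k\ge3$, every universally $k$-truthful mechanism has ratio $\Omega(\sqrt{\min\{n,m\}})$ (Theorem 4).

By the first two results, the best ratio that holds for all market sizes is $k^{\Theta(1)}$. We do not determine the exponent. The case $k=1$ of the first result also gives the constant factor asked for in [9]. The first and third results show that for $k=3$ and $n\ge m$, truthfulness in expectation permits a constant ratio, while universal truthfulness costs $\Theta(\sqrt m)$.

Our first mechanism gives a positive random weight to about one bin in $k$. It then allocates to each of these bins the contribution of its last unit of weight to the weighted optimum. When a bin reveals edges, its own gain is at least $k-1$ times the loss of any other bin.

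The ingredients of this mechanism have precedents. Discarding value in place of VCG-like payments appears in Cole et al. [7]. Our weights have a nearly constant hazard rate, and the link between hazard rates and VCG utilities is familiar from Hartline and Roughgarden [11]. Sampling at a rate inversely proportional to the coalition size is used by Chung and Shi [6] for transaction fees. For rounding we follow [8, 9].

For the second result, we repeatedly join copies of a market by new bins. If the value of the new bins grows quickly with the number of copies they see, then value concentrates on few bins. If it grows slowly, then (1) prevents them from displacing the old bins, and the items are used more heavily. A single potential function records both effects, and feasibility bounds it.

## 2. Generalized Assignment Problem

Write $v_i(x)=\sum_j v_{ij}x_{ij}$. The linear relaxation LP$[E]$ maximizes $\sum_i v_i(x)$ subject to
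$$
\sum_i x_{ij}\le1\quad(j\in J),\qquad
\sum_j w_{ij}x_{ij}\le C_i\quad(i\in I),\qquad
x\ge0,\qquad
x_{ij}=0\quad((i,j)\notin E).
$$
The following theorem combines the rounding of Shmoys and Tardos [16] with the decomposition technique of [3, 12]. It is used in this form in [8, 9].

**Theorem 1** ([8]). *Given a feasible solution $x$ of LP$[E]$, one can compute in polynomial time a distribution over feasible assignments $X$ with $\mathbb E[X_{ij}]=x_{ij}/2$ for all $i,j$.*

This rounding halves the value of every bin exactly, so it preserves (1). In statements about running time, sampling from an explicit rational distribution counts as a polynomial-time operation.

### 2.1. A $k$-Truthful Mechanism for GAP-BS

For a vector $\lambda$ of nonnegative integer weights, define
$$
F(\lambda,E)=\max\Big\{\sum_i\lambda_i v_i(x):\ x\text{ is feasible for LP}[E]\Big\}.
$$
Let $x^\lambda$ be a maximizer chosen by a fixed rule, and let $e_i$ be the $i$-th unit vector. Put
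$$
d_i(\lambda,E)=F(\lambda,E)-F(\lambda-e_i,E)\quad\text{if }\lambda_i\ge1,
$$
and $d_i(\lambda,E)=0$ if $\lambda_i=0$. Evaluating each of the two objectives at the maximizer of the other gives, for $\lambda_i\ge1$,
$$
0\le v_i(x^{\lambda-e_i})\le d_i(\lambda,E)\le v_i(x^\lambda).
\tag{2}
$$

Let $s=100n$ and $\rho=1-1/s$. We draw weights from $\{0,1,\dots,2s+1\}$ with probabilities
$$
P_t=\frac{\rho^{t-1}}{sk}\quad(1\le t\le 2s+1),\qquad
P_0=1-\frac{1-\rho^{2s+1}}{k}>\frac{k-1}{k}.
$$

> **Algorithm 1: Marginal Values under Random Weights.**
>
> 1. Draw $\lambda_1,\dots,\lambda_n$ independently from $P$.
> 2. Compute $x^\lambda$ and all the numbers $d_i(\lambda,E)$.
> 3. For each bin $i$, scale down row $i$ of $x^\lambda$ so that its value is $d_i(\lambda,E)$.
> 4. Return the resulting fractional assignment.

Step 3 is possible by (2), and it preserves feasibility. The algorithm solves at most $n+1$ linear programs.

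**Lemma 1.** *The expected fractional values of Algorithm 1 satisfy (1).*

*Proof.* Fix $K$ with $|K|\le k$. The hidden edges can be restored one bin at a time, so we may assume that all edges of $E\setminus E'$ are at one bin $i\in K$. Let
$$
\Delta(\lambda)=F(\lambda,E)-F(\lambda,E').
$$
Then $\Delta\ge0$. Moreover, $\Delta(\lambda)=0$ if $\lambda_i=0$, since row $i$ can then be set to zero at no cost.

For any bin $\ell$, write $\Delta_\ell(t)=\mathbb E[\Delta\mid\lambda_\ell=t]$. Let $\gamma_\ell$ be the expected value of $\ell$ under $E$ minus its expected value under $E'$. Set $P_{2s+2}=0$. By independence of the weights and summation by parts,
$$
\gamma_\ell=\sum_{t=1}^{2s+1}P_t\big(\Delta_\ell(t)-\Delta_\ell(t-1)\big)
=\sum_{t=1}^{2s+1}(P_t-P_{t+1})\Delta_\ell(t)-P_1\Delta_\ell(0).
\tag{3}
$$
We have $P_t-P_{t+1}\ge P_t/s$ for $1\le t\le2s+1$. As $\Delta_i(0)=0$, equation (3) gives
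$$
\gamma_i\ge\frac{\mathbb E[\Delta]}{s}.
$$
This settles the case $k=1$. For $k\ge2$ and $\ell\ne i$, drop the nonnegative sum in (3) and use $\mathbb E[\Delta]\ge P_0\Delta_\ell(0)$ to get
$$
\gamma_\ell\ge-\frac{P_1}{P_0}\,\mathbb E[\Delta]\ge-\frac{\mathbb E[\Delta]}{s(k-1)}.
$$
There are at most $k-1$ such bins in $K$, so $\sum_{\ell\in K}\gamma_\ell\ge0$. ∎

**Lemma 2.** *The expected total value of Algorithm 1 is at least $2/(7k)$ times the optimum of LP$[E]$.*

*Proof.* By (2), and since $P_{t+1}=\rho P_t$ for $1\le t\le2s$,
$$
\mathbb E[d_i]\ \ge\ \sum_{t=1}^{2s}P_{t+1}\,\mathbb E[v_i(x^\lambda)\mid\lambda_i=t]
\ =\ \rho\,\mathbb E\big[v_i(x^\lambda)\,\mathbf 1\{1\le\lambda_i\le2s\}\big].
$$
Let $x^*$ be optimal for LP$[E]$, and let $B$ be the event that all weights are at most $2s$. On $B$,
$$
\sum_{i:\lambda_i\ge1}v_i(x^\lambda)\ \ge\ \frac{F(\lambda,E)}{2s}\ \ge\ \frac1{2s}\sum_i\lambda_i v_i(x^*).
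$$
Hence
$$
\sum_i\mathbb E[d_i]\ \ge\ \frac{\rho}{2s}\sum_i v_i(x^*)\,\mathbb E[\lambda_i\mathbf 1_B].
$$
Since $P_{2s+1}\le1/(100n)$ and $\rho^{2s}\le e^{-2}$,
$$
\mathbb E[\lambda_i\mathbf 1_B]
=(1-P_{2s+1})^{n-1}\sum_{t=1}^{2s}tP_t
=(1-P_{2s+1})^{n-1}\,\frac{s(1-3\rho^{2s})}{k}
\ge\frac{0.99\,s\,(1-3e^{-2})}{k}.
$$
Finally, $\rho\ge0.99$ and $0.99^2(1-3e^{-2})/2>0.29>2/7$. ∎

Rounding the output of Algorithm 1 by Theorem 1 gives our first result.

**Theorem 2.** *For every $k\ge1$, GAP-BS has a polynomial-time $k$-truthful $7k$-approximation mechanism.*

### 2.2. A Polynomial Lower Bound

Fix a $k$-truthful $\alpha$-approximation for a unit market, and suppose that $r=\min\{k,n,m\}\ge2$. We use the constants
$$
D=1000,\qquad R=2^{16},\qquad\varepsilon=1/400.
$$
Let $N_0=R^\tau$ be the largest power of $R$ with $2N_0\le r$. We work with $2N_0$ bins and $N_0$ items, and leave all others without edges. Since $2N_0\le k$, condition (1) holds for every set of working bins.

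We may assume that the mechanism is *symmetric*, meaning that relabeling the bins and items relabels the values $u_i(E)$ accordingly. Indeed, we can apply uniformly random permutations to the bins and items, run the mechanism, and undo the permutations. This preserves feasibility, the ratio and (1).

A *configuration* is a graph on the working bins and items together with $N$ disjoint vertex sets, called *blocks*, such that:

- no edge has exactly one end in a block;
- each block contains $b\ge1$ items and $a\ge1$ *marked* bins, and possibly other bins;
- the blocks are isomorphic by maps that preserve bins, items and marks.

Edges outside the blocks are allowed. A working bin is *spare* if it has no edges and lies in no block.

By symmetry, the marked bins of every block have the same total expected value $f$. Each of them receives at most one item, and only from its own block. Thus $f\le a$ and $f\le b$, so the *potential*
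$$
\Psi=\frac{f^3}{ab^2}
$$
is at most $1$.

**Lemma 3.** *Consider a configuration in which $f>0$, $R$ divides $N$, and at least $Na/R$ bins are spare. By adding edges at $Na/R$ spare bins, one can obtain a configuration with $N/R$ blocks, at most $(D+1)a$ marked bins per block, and potential at least $(1+\varepsilon)^3\Psi$.*

*Proof.* Number the marked bins of each block $1,\dots,a$, consistently with the isomorphisms. Divide the blocks into $N/R$ groups of $R$, and number the blocks within each group. Give each group $a$ spare bins, called its *links*.

For $0\le d\le D$, obtain the graph $E_d$ from the given graph as follows. In every group, join link $p$ to all neighbors of marked bin $p$ in each of the first $d$ blocks. In particular, $E_0$ is the given graph.

Under the report $E_d$, measure the following total expected values in units of $f$:

- $A_d$, for the links of one group;
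- $V_d$, for the marked bins of one of the first $d$ blocks of a group, where $d\ge1$;
- $Z_d$, for the marked bins of one of the other $R-d$ blocks of a group.

These are well defined by symmetry, and $A_0=0$, $Z_0=1$.

We apply (1) twice, dividing each time by $f$ and by the number of groups. First, let $K$ consist of all links and the marked bins of the $d$-th block of every group. This set can turn $E_d$ into $E_{d-1}$ by hiding edges, so
$$
A_d+V_d\ \ge\ A_{d-1}+Z_{d-1}.
\tag{4}
$$
Second, let $K$ consist of all links and the marked bins of the last $R-d$ blocks of every group. This set can turn $E_d$ into $E_0$, so
$$
A_d+(R-d)Z_d\ \ge\ R-d.
\tag{5}
$$
In $E_1$, each link has the same neighbors as the corresponding marked bin of the first block. Hence $A_1=V_1$, and (4) yields
$$
A_1\ge1/2.
\tag{6}
$$

For $1\le d\le D$, the links of a group together with its first $d$ blocks form a new block of $E_d$, with $db$ items. We can mark either the links alone, or the links and the old marked bins of these $d$ blocks. Put $y_d=A_d/d$. The two choices multiply the potential by
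$$
\frac{A_d^3}{d^2}=d\,y_d^3
\qquad\text{and}\qquad
\frac{(A_d+dV_d)^3}{(d+1)d^2}=\frac{d}{d+1}(y_d+V_d)^3,
$$
respectively.

Suppose, for a contradiction, that all these factors are below $(1+\varepsilon)^3$. Then for $1\le d\le D$,
$$
y_d\le(1+\varepsilon)\,d^{-1/3},
\tag{7}
$$
$$
y_d+V_d\le(1+\varepsilon)\Big(1+\frac1d\Big)^{1/3}\le1+\frac1{3d}+2\varepsilon.
\tag{8}
$$
By (7), $A_d\le(1+\varepsilon)D^{2/3}<101<\varepsilon(R-D)$. Thus (5) gives $Z_d\ge1-\varepsilon$. Substituting this into (4), we get for $2\le d\le D$
$$
y_d+V_d\ \ge\ 1-\varepsilon+(d-1)(y_{d-1}-y_d).
$$
Together with (8), this implies
$$
y_{d-1}-y_d\ \le\ \frac1{3d(d-1)}+\frac{3\varepsilon}{d-1}.
$$
Sum over $d=2,\dots,D$, using $\sum_{t=1}^{999}1/t<8$, and bound $y_D$ by (7). We obtain
$$
A_1=y_1\ \le\ \frac{1+\varepsilon}{10}+\frac13+24\varepsilon\ <\ 0.494,
$$
which contradicts (6). ∎

**Theorem 3.** *In the unit market with $n$ bins and $m$ items, every $k$-truthful mechanism has approximation ratio at least $0.99\cdot\min\{k,n,m\}^{1/5000}$, regardless of its running time.*

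*Proof.* The claim is trivial if $r=\min\{k,n,m\}=1$, so assume the setting above. Start with $N_0$ disjoint edges, each forming a block whose bin is marked. There are $N_0$ spare bins. The optimum is $N_0$, so $f\ge1/\alpha$ and $\Psi\ge\alpha^{-3}$.

Apply Lemma 3 a total of $\tau$ times. Each application multiplies $Na$ by at most $(D+1)/R<1/2$. All applications together therefore need at most $2N_0/R$ spare bins, and these are available. The final potential is at most $1$, so $\alpha\ge(1+\varepsilon)^\tau$.

For $c=1/5000$ we have $1+\varepsilon>R^c$. As $N_0>r/(2R)$, it follows that
$$
\alpha\ \ge\ N_0^c\ >\ \Big(\frac r{2R}\Big)^c\ >\ 0.99\,r^c.\qquad∎
$$

### 2.3. Universal Truthfulness

Algorithm 1 balances gains and losses across different outcomes of its coin flips. We now require (1) for every outcome. Our mechanism divides the edges at random into parts that do not interfere, and selects the best edge in each part. Sizes are handled by the usual division into powers of two; see [4] for a related reduction from GAP to $b$-matching.

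Let $H=\{1,2,4,\dots,h_{\max}\}$, where $h_{\max}$ is the least power of two that is at least $m$. Define
$$
g_h=\Big\lceil\sqrt{\min\{2n,\ m/h\}}\,\Big\rceil\quad(h\in H),\qquad G=\sum_{h\in H}g_h.
$$

> **Algorithm 2: Random Cells.**
>
> 1. Choose $h\in H$ with probability $g_h/G$.
> 2. Give each bin and each item a color in $\{1,\dots,g_h\}$, and give each item a layer in $\{1,\dots,h\}$, all uniformly and independently.
> 3. Call a pair $(i,j)$ *live* if $i$ and $j$ have the same color and $w_{ij}\le C_i/h$. Its *cell* is the pair consisting of the color and the layer of $j$.
> 4. In each cell, select the most valuable reported live edge, if there is one. Break ties by a fixed order.

Each item belongs to one cell. Each bin receives at most $h$ items, each of size at most $C_i/h$. The assignment is therefore feasible.

**Lemma 4.** *Algorithm 2 is universally $k$-truthful for every $k$, and it is a $4G$-approximation.*

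*Proof.* Fix the coin flips, a set $K$ of bins and a cell. If the edge selected in this cell is not incident to $K$, then $K$ cannot change the selection by hiding edges. If it is incident to $K$, then $K$ already receives the largest value available in the cell. Summing over the cells proves (1).

For the ratio, let $O$ be an optimal assignment. Put an edge $(i,j)\in O$ into $O_h$ if $h$ is the largest element of $H$ with $w_{ij}\le C_i/h$. Every bin has at most $2h$ edges in $O_h$. For $h<h_{\max}$ this follows from its capacity, and for $h=h_{\max}$ it follows from $m\le h$. Thus $|O_h|\le\min\{2hn,m\}\le hg_h^2$.

Condition on $h$, and write $g=g_h$. For $\theta>0$, let $S$ be the set of edges in $O_h$ of value at least $\theta$, and let $t=|S|$. Let $Y_z$ be the number of live edges of $S$ in cell $z$. Then $\mathbb E\sum_zY_z=t/g$.

Two distinct edges of $S$ have distinct items. They are both live and in the same cell with probability $1/(g^2h)$ if they share a bin, and $1/(g^3h)$ otherwise. Hence
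$$
\mathbb E\sum_zY_z^2\ \le\ \frac tg+\frac{2ht}{g^2h}+\frac{t^2}{g^3h}\ \le\ \frac{4t}{g}.
$$
By the Cauchy–Schwarz inequality, the expected number of cells with $Y_z>0$ is at least $t/(4g)$. Each such cell selects an edge of value at least $\theta$.

Integrating over $\theta$, the conditional expected value is at least $v(O_h)/(4g_h)$, where $v(\cdot)$ denotes total value. Averaging over $h$ gives at least $v(O)/(4G)$. ∎

We next show that a square-root loss is forced by owners of just three bins.

**Lemma 5.** *In a unit market with at least $2N$ bins and $N$ items, where $N\ge1$, every universally $3$-truthful mechanism has ratio at least $\sqrt N/3$.*

*Proof.* Use exactly $2N$ bins and $N$ items, and leave the rest without edges. A *placement* is a matching $\sigma$ that covers these $N$ items. Write $\sigma(j)$ for the bin matched to item $j$. The optimum under the report $\sigma$ is $N$. It suffices to show that every deterministic $3$-truthful mechanism obtains expected value at most $3\sqrt N$ on a uniformly random placement.

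Fix such a mechanism, and call a bin *served* if it receives an item. Let $i$ be a bin not used by $\sigma$. Say that $i$ *captures* $j$ in $\sigma$ if $\sigma(j)$ is served under $\sigma$ and $i$ is served under $\sigma+(i,j)$.

We claim that $i$ captures at most one item in $\sigma$. Suppose that it captures distinct items $j$ and $j'$, and let $\ell=\sigma(j)$ and $\ell'=\sigma(j')$. Under $\sigma+(i,j)$, the set $\{i,\ell,\ell'\}$ must receive value at least $2$, since it could report $\sigma$. The bins $i$ and $\ell$ have only the item $j$ between them, so $\ell'$ is served. Bin $i$ is served as well, because it captures $j$.

By (1) for $\{i,\ell'\}$, both bins remain served under $\sigma+(i,j)+(i,j')$. Exchanging the roles of $j$ and $j'$ shows that $\ell$ is also served under this report. Three bins are then served by two items, which is impossible. This proves the claim.

Now fix an item $j$ and a matching $\pi$ that covers exactly the other $N-1$ items. It leaves $N+1$ bins unused. Let $q(j,\pi)$ be the number of these bins $i$ that are served under $\pi+(i,j)$.

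Take two such bins $i$ and $\ell$. By (1) for $\{i,\ell\}$, one of them, say $i$, is served under $\pi+(i,j)+(\ell,j)$. Then $i$ captures $j$ in the placement $\pi+(\ell,j)$. Distinct choices of $(j,\pi,\{i,\ell\})$ give distinct captures.

Let $Q$ be the number of placements. Each placement leaves $N$ bins unused, so by the claim there are at most $QN$ captures. There are $QN/(N+1)$ pairs $(j,\pi)$. The average of $\binom{q(j,\pi)}2$ over these pairs is therefore at most $N+1$. By convexity, the average $\bar q$ of $q(j,\pi)$ satisfies
$$
\bar q\le1+\sqrt{2(N+1)}.
$$
The expected number of served bins in a random placement is
$$
\frac{N\bar q}{N+1}\ \le\ 1+\sqrt{2N}\ \le\ 3\sqrt N.\qquad∎
$$

**Theorem 4.** *GAP-BS has a polynomial-time mechanism that is universally $k$-truthful for all $k$ and has ratio at most $28\sqrt m$. If $n\le m$, its ratio is also $O(\sqrt n\,(1+\log(m/n)))$. For $k\ge3$, every universally $k$-truthful mechanism has ratio $\Omega(\sqrt{\min\{n,m\}})$. In particular, for $k\ge3$ and $n\ge m$ the optimal ratio is $\Theta(\sqrt m)$.*

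*Proof.* For $h\in H$ we have $m/h>1/2$, so $g_h\le2\sqrt{\min\{2n,m/h\}}$. Summing a geometric series gives $G\le7\sqrt m$.

If $n\le m$, at most $1+\log_2(m/n)$ elements of $H$ satisfy $h\le m/n$, and each contributes at most $2\sqrt{2n}$ to $G$. The others contribute at most $7\sqrt n$ in total. Both upper bounds now follow from Lemma 4.

The lower bound is trivial for $n=1$. Otherwise it follows from Lemma 5 with $N=\min\{\lfloor n/2\rfloor,m\}$. ∎

Two questions remain. The first is the correct exponent of $k$ for truthfulness in expectation, which our bounds place between $1/5000$ and $1$. The second is whether Lemma 5 extends to universally $2$-truthful mechanisms.

## Appendix

**Example 1 (Two Bins with One Owner).** Consider a unit market with bins $1,2$ and items $p,q$. Bin $1$ is compatible with both items, and bin $2$ only with $p$. Run either of the two greedy algorithms of [9], with ties broken in favor of bin $1$ and item $p$. Bin $1$ receives $p$, and bin $2$ receives nothing.

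If one agent holds both bins, she can hide the edge $(1,p)$. Then bin $1$ receives $q$ and bin $2$ receives $p$. Her value doubles, both before and after rounding.

Choosing a maximum matching repairs this example. With suitable tie-breaking, that rule is also $1$-truthful in every unit market [2, 8]. Theorem 3 shows that once $k$, $n$ and $m$ are large, no rule for choosing a maximum matching is $k$-truthful.
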